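# Sharp Rates for Stochastic Mixtures Between Sampling and Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and Variational Inference (VI) can both be viewed as averages of $T$ randomly drawn component distributions. Lange, Benjamin, Haefner and Pitkow connected the two with a parameter $\lambda$, and argued that intermediate values improve on both. Their comparison with VI assumes a heavy-tailed target and rests on a conjecture. Here we disprove that conjecture, and then prove that the improvement over VI holds anyway, for every smooth target outside the variational family that has a finite moment. For targets with Gaussian-type tails, we show that the best choice is $\lambda-1\sim2\log\log T/\log T$, and that the resulting Kullback–Leibler (KL) error is only $(\log T)^{-1+o(1)}$. We then construct an explicit mixing distribution that converges much faster. If the log density on $\mathbb R^n$ has bounded derivatives of orders $2$ to $2k$ and the tails decay at least exponentially, its error is $O(T^{-4k/(n+2k)})$ for $n>2k$, and $1/T$ up to logarithms otherwise. Matching lower bounds show that no mixing distribution over mean-field Gaussians does better.

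## 1 Introduction

We consider the problem of approximating a probability density that is known up to a constant, such as a Bayesian posterior. Sampling represents it by random points. This has no asymptotic bias, but a finite set of points is a noisy summary. VI represents it by the closest member of a tractable family. This has no sampling noise, but its bias does not shrink with more computation.

Between the two lie *stochastic mixtures*, in which the parameters of $T$ tractable components are drawn independently from a mixing distribution (Domke, 2017; Lange et al., 2021). Lange et al. derive a closed-form mixing distribution $\psi_\lambda$ that behaves like sampling as $\lambda\to1$ and like VI as $\lambda\to\infty$. Their two theorems say that the error falls when $\lambda$ moves away from either end. Both concern the sign of a derivative at an endpoint, and the second is conditional on a conjecture about heavy tails. They do not determine how small the error can be made, which $\lambda$ is best, or whether another mixing distribution would do better.

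Our goal is to answer these three questions. The table summarizes the answers for non-Gaussian targets with Gaussian-type tails and $2k$ derivatives, in dimension $n>2k$.

| Mixing distribution | KL error as $T\to\infty$ | Result |
|---|---|---|
| $\psi_\lambda$ with the best $\lambda$ | $(\log T)^{-1+o(1)}$ for every target | Theorem 2 |
| Any, with one shared covariance | at least $T^{-4k/(n+4k)-o(1)}$ in the worst case | Theorem 5 |
| $\Psi_h$, introduced here | $O(T^{-4k/(n+2k)})$ for every target | Theorem 4 |
| Any | $\Omega(T^{-4k/(n+2k)})$ in the worst case | Theorem 5 |

Section 2 fixes notation and assumptions. Section 3 relates the error of a finite mixture to the widths of its components. Section 4 constructs the new mixing distribution. Section 5 states the main theorems, and Section 6 discusses related work and limitations. All proofs are in Appendix A.

## 2 Setup and Notation

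The target is $p=e^{-V}/Z$ on $\mathbb R^n$. As in the implementation of Lange et al., the components are mean-field Gaussians,
$$q_\theta=\mathcal N(\mu,\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)),\qquad\theta=(\mu,\log\sigma).$$
Write $\Pi=\prod_i\sigma_i$ and $K(\theta)=\mathrm{KL}(q_\theta\|p)$. The error of VI is $K^*=\inf_\theta K(\theta)$.

Given a mixing distribution $\psi$, draw $\theta_1,\dots,\theta_T$ independently from it, and put
$$m_T=\frac1T\sum_{t=1}^Tq_{\theta_t},\qquad m=\int q_\theta\,\psi(d\theta).$$
We use the KL error, bias and variance of Lange et al.:
$$\underbrace{\mathbb E\,\mathrm{KL}(m_T\|p)}_{\mathrm{Err}_T(\psi)}=\underbrace{\mathrm{KL}(m\|p)}_{\mathrm{Bias}(\psi)}+\underbrace{\mathbb E\,\mathrm{KL}(m_T\|m)}_{\mathrm{Var}_T(\psi)}.\tag{1}$$
With $\mathcal F$ the Fisher information matrix of $q_\theta$, their mixing distribution is
$$\psi_\lambda(\theta)\propto|\mathcal F(\theta)|^{1/2}e^{-\lambda K(\theta)},\qquad\lambda=1+\varepsilon>1.\tag{2}$$

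**Assumptions on the target.** Condition (A) is assumed throughout. The other two are assumed only where stated.

- **(A)** $V\in C^2$, $\|\nabla^2V\|\le L$, and $\int|x|^\gamma p<\infty$ for some $\gamma>0$.
- **(A$_k$)** In addition, $V\in C^{2k}$, and its partial derivatives of orders $3,\dots,2k$ are bounded by $L$. Thus (A$_1$) is (A).
- **(Q)** $V(x)\ge a|x|^2-a_0$ for some $a>0$ and $a_0$.

Under (A) the density is bounded, so we choose the additive constant to make $V\ge0$. No convexity is assumed. Student distributions satisfy (A). Logistic regression posteriors with Gaussian priors satisfy (Q), and also (A$_k$) for every $k$ with a suitable $L$.

Positive constants $c,C$ may change from line to line. They may depend on $n$, $k$ and the target, but not on $T$, $\varepsilon$ or $h$.

## 3 Conceptual Framework

### 3.1 KL Error in Terms of a Single Component

Draw $\theta\sim\psi$ and $X\sim q_\theta$, and define the likelihood ratios
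$$\rho=\frac{q_\theta(X)}{m(X)},\qquad R=\frac{q_\theta(X)}{p(X)}.$$
The error is controlled from both sides by how these ratios compare with $T$.

**Lemma 1.** *For every $\psi$ and every $T\ge1$,*
$$\mathbb E\log^+\frac{\rho}{eT}\le\mathrm{Var}_T\le\mathbb E\log\Big(1+\frac\rho T\Big),\tag{3}$$
$$\frac1{32}\,\mathbb E\frac{R}{R+4T}-\frac1{8T}\le\mathrm{Err}_T\le\chi^2(m\|p)+\frac{\mathbb ER}T.\tag{4}$$

The upper bounds are standard. The first comes from channel resolvability (Hayashi, 2006; Hou and Kramer, 2013). The second is the $\chi^2$ calculation used for smoothed empirical measures by Goldfeld et al. (2020).

### 3.2 How Often Should a Component Be Narrow?

Informally, both ratios are of order $1/\Pi$, so narrow components are expensive. Some are nevertheless needed to reproduce fine structure in $p$.

Under $\psi_{1+\varepsilon}$, a given width falls below a small number $w$ with probability about $w^\varepsilon$. Small bias requires small $\varepsilon$, and then most components are far narrower than necessary. By contrast, a target with $2k$ derivatives has structure of amplitude only $w^{2k}$ at scale $w$. This suggests drawing components of width $w$ with probability about $w^{2k}$, which is what the next construction does.

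## 4 An Unbiased Mixing Distribution

### 4.1 A Backward Heat Inequality

We use isotropic components $\mathcal N(\mu,(s/M)I)$, where $s\in(0,1]$ and $M$ is a constant. Suppose that $u(\mu,s)$ satisfies
$$u(\cdot,0)=e^{-V},\qquad u(\cdot,1)\ge0,\qquad\varphi:=-\Big(\partial_s+\frac{\Delta}{2M}\Big)u\ge0.$$
Duhamel's formula then expresses $p$ exactly as the mixture with mixing distribution
$$\Psi(d\mu,ds)=\frac1Z\Big[\varphi(\mu,s)\,d\mu\,ds+u(\mu,1)\,d\mu\,\delta_1(ds)\Big].\tag{5}$$
We want $\varphi$ to vanish to order $s^{k-1}$ at $s=0$ while staying nonnegative, including in the tails of $p$.

### 4.2 Closed-Form Solution

Let $W=1+V$, and define operators by
$$e^{(1+s)V}\Delta\big(e^{-(1+s)V}f\big)=(\mathcal A_0+s\mathcal A_1+s^2\mathcal A_2)f.$$
Explicitly,
$$\begin{aligned}
\mathcal A_0f&=\Delta f-2\nabla V\cdot\nabla f+(|\nabla V|^2-\Delta V)f,\\
\mathcal A_1f&=-2\nabla V\cdot\nabla f+(2|\nabla V|^2-\Delta V)f,\\
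\mathcal A_2f&=|\nabla V|^2f.
\end{aligned}$$
Starting from $b_{-2}=b_{-1}=0$ and $b_0=1$, set
$$(j+1)b_{j+1}=Wb_j-\frac{\mathcal A_0b_j+\mathcal A_1b_{j-1}+\mathcal A_2b_{j-2}}{2M},\qquad u=e^{-V-sW}\sum_{j=0}^{k-1}s^jb_j.\tag{6}$$

**Lemma 2.** *Assume (A$_k$). There is $M_0(n,k,L)\ge4L$ such that, for $M\ge M_0$, equations (5) and (6) define a probability distribution whose infinite mixture is exactly $p$. Moreover,*
$$0\le\varphi\le Cs^{k-1}W^ke^{-(1+s)V},\qquad0\le u(\cdot,1)\le CW^ke^{-2V}.\tag{7}$$

For $k=1$ we may take $M_0=\max(4,n)L$, and the solution is
$$\varphi=e^{-s-(1+s)V}\left[1+V-\frac{(1+s)^2|\nabla V|^2-(1+s)\Delta V}{2M}\right],\qquad u(\cdot,1)=e^{-1-2V}.\tag{8}$$
Wider components thus have their centers drawn from colder versions of the target.

To trade bias for variance, we fix $M$ and remove the narrowest components:
$$\Psi_h=\Psi\big(\,\cdot\mid s\ge h\,e^{V(\mu)/(4k)}\big).\tag{9}$$
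Like (2), this distribution is specified without knowledge of $Z$.

## 5 Bias/Variance Trade-Offs for Finite $T$

### 5.1 Improving on Sampling

Theorem 1 of Lange et al. says that, at $\lambda=1$, the bias has zero derivative and the variance is decreasing. The following theorem gives the size of both terms, uniformly in $T$.

**Theorem 1 (Improvement on sampling, quantified).** *Assume (Q). There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $T\ge1$,*
$$\varepsilon\,e^{-C\sqrt{\log(1/\varepsilon)}}\le\mathrm{Bias}(\psi_{1+\varepsilon})\le\varepsilon\,e^{-c\sqrt{\log(1/\varepsilon)}},$$
$$c\,\frac{(1+\varepsilon\log T)^{n-1}}{\varepsilon\,T^{\varepsilon}}\le\mathrm{Var}_T(\psi_{1+\varepsilon})\le C\,\frac{(1+\varepsilon\log T)^{n-1}}{\varepsilon\,T^{\varepsilon}}.$$

Proof: see Appendix A.2.

The bias is therefore $o(\varepsilon)$, but it is not $O(\varepsilon^{1+\eta})$ for any $\eta>0$. The cause is that rare, wide components give $m$ exponential tails.

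### 5.2 Improving on VI and Selecting $\lambda$

The next theorem needs neither a conjecture nor a comparison between the tails of $p$ and those of the VI solution.

**Theorem 2 (Unconditional improvement on VI).** *Suppose that $p$ is not a mean-field Gaussian, and let $E_T^*=\inf_{\lambda>1}\mathrm{Err}_T(\psi_\lambda)$.*

*(a) For every $\lambda>1$ close enough to $1$, there is $T_0$ such that $\mathrm{Err}_T(\psi_\lambda)<K^*$ for all $T\ge T_0$. Moreover, $E_T^*\to0$.*

*(b) Under (Q), for all large $T$,*
$$\frac{e^{-C\sqrt{\log\log T}}}{\log T}\le E_T^*\le\frac{e^{-c\sqrt{\log\log T}}}{\log T}.$$
*Every sequence with $\mathrm{Err}_T(\psi_{\lambda_T})\le(1+o(1))E_T^*$ satisfies*
$$\lambda_T=1+(2+o(1))\frac{\log\log T}{\log T}.$$

Proof: see Appendix A.3.

The excluded targets have $K^*=0$, so nothing can improve on VI for them. The constant $2$ depends on neither the target nor the dimension.

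Theorem 2 of Lange et al. makes a local claim: if $p$ is heavier-tailed than $q_{\theta^*}$ and $T$ is large, then the error increases with $\lambda$ for large $\lambda$. A Laplace approximation leads them to the quantity
$$\tau=\operatorname{Tr}\big(H^{-1}\mathcal F(\theta^*)\big),\qquad H=\nabla^2K(\theta^*),$$
and they conjecture that heavier tails imply $\tau>2n$. We justify their expansion, and show that both the conjecture and the local claim are false.

**Theorem 3 (The VI limit).** *Suppose that $K$ has a unique minimizer $\theta^*$ and that $H$ is positive definite.*

*(a) For each fixed $T$,*
$$\lim_{\lambda\to\infty}\lambda^2\frac{d}{d\lambda}\mathrm{Err}_T(\psi_\lambda)=\frac12\Big[\Big(1-\frac1T\Big)\tau-2n\Big].$$

*(b) There is an even, log-concave target on $\mathbb R$ with exponential tails for which $q_{\theta^*}=\mathcal N(0,1)$ and $\tau=9/5$. For this target the limit is negative for every $T$.*

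*(c) Let $\xi\sim\mathcal N(0,I)$ and $\kappa=\sum_i(\sigma_i^*)^2\,\mathbb E[(\xi_i^2-1)\,\partial_i^2V(\mu^*+\sigma^*\xi)]$. If $\kappa<0$, the limit is positive for all $T>4n/|\kappa|$.*

Proof: see Appendix A.4.

Part (c) replaces the tail hypothesis by a valid one: the curvature of $V$ should decrease away from the center, on average under $q_{\theta^*}$. Theorem 2(a) applies to the target in (b), so VI can be beaten globally even when it is locally optimal.

### 5.3 The Optimal Rate

The logarithmic rate in Theorem 2 can be avoided by changing the mixing distribution.

**Theorem 4 (Polynomial improvement on both).** *Assume (A$_k$) and $V(x)\ge a|x|-a_0$ with $a>0$. Let $h=T^{-2/(n+2k)}$. For all large $T$,*
$$\mathrm{Err}_T(\Psi_h)\le\begin{cases}C\,T^{-4k/(n+2k)},&n>2k,\\ C\,(\log T)^{n+k+1}/T,&n\le2k.\end{cases}$$
*The constant and the threshold on $T$ depend only on $n,k,L,M,a,a_0$ and a lower bound for $Z$.*

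Proof: see Appendix A.5.

For example, logistic regression posteriors with Gaussian priors are approximated at rate $1/T$, up to logarithms, in every fixed dimension.

For the converse, let $\mathcal P_k$ consist of the targets with $V\in C^{2k}$, $\frac12I\preceq\nabla^2V\preceq\frac32I$, and partial derivatives of orders $3,\dots,2k$ bounded by $1$. After translating the mode to $0$ and setting $V(0)=0$, Theorem 4 holds uniformly on $\mathcal P_k$. The infima below range over all mixing distributions on mean-field Gaussians, which may depend on both $p$ and $T$.

**Theorem 5 (Optimality).** *The following hold for all large $T$.*

*(a) If $n>2k$, then*
$$c\,T^{-4k/(n+2k)}\le\sup_{p\in\mathcal P_k}\inf_\psi\mathrm{Err}_T(\psi)\le C\,T^{-4k/(n+2k)}.$$

*(b) If $p$ is not a mean-field Gaussian, then $\inf_\psi\mathrm{Err}_T(\psi)\ge c/T$.*

*(c) If $\psi$ must give all components the same covariance, then for every $n$ and $k$,*
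$$\sup_{p\in\mathcal P_k}\inf_\psi\mathrm{Err}_T(\psi)\ge c\,T^{-4k/(n+4k)}(\log T)^{-n/2}.$$

Proof: see Appendix A.6.

## 6 Discussion

**Summary:** The mixture of Lange et al. beats VI under much weaker conditions than they proposed, although the gain need not appear near the VI endpoint. For Gaussian-type tails its error decays only logarithmically. The distribution $\Psi_h$ attains the best worst-case rate, up to constants for $n>2k$ and up to logarithms otherwise. By Theorem 5(c), random widths are necessary for this.

**Time and space complexity:** The components of $\Psi_h$ do not interact, so a mixture costs $T$ draws and can be evaluated online. For $k=1$, the mixing density requires $V$, $\nabla V$ and $\Delta V$ at a single point, and no estimate of $K(\theta)$. Larger $k$ requires derivatives up to order $2k$. One must also know $L$ and an upper bound on the unnormalized density.

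**Related Work:** The closest work is Lange et al. (2021), to whom (1), (2) and the Hessian calculation behind Theorem 3(a) are due. Domke (2017) earlier interpolated between Langevin dynamics and VI using a distribution over variational parameters.

For optimized mixtures, Huix et al. (2024) prove a reverse-KL bound of order $(\log T)/T$. They assume that the target is itself a Gaussian location mixture of the given variance, and their constant is a $\chi^2$-type integral that must be finite. Theorem 4 instead constructs a mixture representation from smoothness.

Kernel density estimates are also stochastic mixtures. Their classical squared-error exponent is $4/(n+4)$. Epstein et al. (2025) use the score to raise it to $8/(n+8)$ for smoother densities. Our exponents with two and four derivatives, in KL, are $4/(n+2)$ and $8/(n+4)$, capped at $1$. This does not contradict statistical lower bounds, because $V$ is known here.

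Several ingredients of Section 4 have precedents. Equation (5) is a Riesz-type representation from parabolic potential theory (Doob, 1984), and Nguyen and Nguyen (2026) use adjoint heat potentials to study identifiability of location-scale mixtures. Kruijer et al. (2010) correct a mixing density to high order while keeping it nonnegative. Removing bias by rarely visiting fine scales is the idea of randomized multilevel Monte Carlo (Rhee and Glynn, 2015). Widening kernels in the tails follows Abramson (1982).

**Limitations and future work:** We count independent components and do not analyze the cost of drawing them. Our constants may grow quickly with dimension, and we report no experiments. Condition (A) excludes kinks and unbounded curvature. Unlike $\psi_\lambda$, the family $\Psi_h$ does not have VI as an endpoint. Finally, Theorem 5 concerns diagonal covariances, and leaves open the optimal rate for full covariance matrices.

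## A Proofs and Derivations

Throughout, $\xi\sim\mathcal N(0,I)$, and $\sigma\xi$ is the coordinatewise product. Since $0\le V(y-\nabla V(y)/L)\le V(y)-|\nabla V(y)|^2/(2L)$, we have
$$|\nabla V|^2\le2LV.\tag{A.1}$$
Taylor's theorem and Young's inequality then give, for $s>0$,
$$V(x)\le(1+s)V(y)+\frac{L(1+s)}{2s}|x-y|^2.\tag{A.2}$$
Integrating the Taylor bound shows that any $f$ with $\nabla^2f\preceq LI$ satisfies
$$\sup e^{-f}\le(L/2\pi)^{n/2}\int e^{-f}.\tag{A.3}$$

Put $V_\sigma(\mu)=\mathbb EV(\mu+\sigma\xi)$. Then $V_\sigma\ge0$, $\|\nabla^2V_\sigma\|\le L$, $|V_\sigma-V|\le L|\sigma|^2/2$, and
$$K(\theta)=V_\sigma(\mu)-\log\Pi+\text{const}.$$
The function $K$ is smooth and has compact sublevel sets. Indeed, distributions with bounded divergence from $p$ form a tight family, which bounds $\mu$ and $\sigma$. The last display then bounds each $\sigma_i$ from below. In particular $K^*$ is attained, and it is positive unless $p$ is a mean-field Gaussian.

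We write $g(y)=y\log y-y+1$, so that $\mathrm{KL}(f\|p)=\int p\,g(f/p)$. Note that $g(y)-(\sqrt y-1)^2=2\sqrt y\,g(\sqrt y)\ge0$.

### A.1 Bounds for Finitely Many Components

**Proof of Lemma 1.** By symmetry, $\mathrm{Var}_T=\mathbb E\int q_{\theta_1}\log(m_T/m)$. Jensen's inequality over $\theta_2,\dots,\theta_T$ gives the upper bound in (3). For the lower bound, put $Y_t=q_{\theta_t}/(Tm)$ and $S=\sum_tY_t$. Then
$$g(S)\ge S\log^+(S/e)\ge\sum_tY_t\log^+(Y_t/e).$$
Integrate against $m$ and take expectations.

The upper bound in (4) follows from $\mathrm{KL}\le\chi^2$ and $\mathbb E(m_T-p)^2\le(m-p)^2+\mathbb Eq_\theta^2/T$.

For the lower bound in (4), fix $x$. Now put $Y_t=q_{\theta_t}(x)/(Tp(x))$, $S=\sum_tY_t$, $Y=Y_1$ and $D=\mathbb E(\sqrt S-1)^2$. We claim that
$$D\ge\frac T{32}\,\mathbb E\Big[\frac{Y^2}{Y+4};\,Y\ge\frac{16}T\Big].\tag{A.4}$$
If $\mathbb ES>4$, the inequality $S\le2+2(\sqrt S-1)^2$ gives $D\ge\mathbb ES/4=T\,\mathbb EY/4$, which implies (A.4).

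Suppose that $\mathbb ES\le4$, and let $G(y)=\mathbb E\sqrt{y+Y_2+\dots+Y_T}$. The centered variables $G(Y_t)-\mathbb E\sqrt S$ are projections of $\sqrt S$ onto orthogonal subspaces (the Hájek projection). Hence
$$D\ge\operatorname{var}\sqrt S\ge T\operatorname{var}G(Y).$$
Jensen's inequality gives $G'(y)\ge1/(2\sqrt{y+4})$. An independent copy $Y'$ is at most $8/T$ with probability at least $1/2$. When $Y\ge16/T$ and $Y'\le8/T$, we have $G(Y)-G(Y')\ge Y/(4\sqrt{Y+4})$. Since $\operatorname{var}G(Y)=\mathbb E[(G(Y)-G(Y'))^2;Y>Y']$, the claim follows.

Integrating (A.4) against $p$ gives $\mathrm{Err}_T\ge\frac1{32}\mathbb E[R/(R+4T);R\ge16]$. On the event $R<16$, the ratio is at most $4/T$. ∎

### A.2 Sampling-Like Behavior of $\psi_\lambda$

Since $|\mathcal F|^{1/2}\propto1/\Pi$, equation (2) reads
$$\psi_{1+\varepsilon}(d\mu,d\sigma)=\frac1{N_\varepsilon}e^{-(1+\varepsilon)V_\sigma(\mu)}\,d\mu\,\nu_\varepsilon(d\sigma),\qquad\nu_\varepsilon(d\sigma)=\prod_i\varepsilon\sigma_i^{\varepsilon-1}d\sigma_i.$$
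On the cube $(0,1]^n$, the measure $\nu_\varepsilon$ is a probability under which the variables $\varepsilon\log(1/\sigma_i)$ are independent standard exponentials. The infinite mixture, which we denote by $m^\varepsilon$, satisfies
$$N_\varepsilon m^\varepsilon(x)=\int G\,d\nu_\varepsilon,\qquad G(\varepsilon,\sigma,x)=\mathbb E\,e^{-(1+\varepsilon)V_\sigma(x+\sigma\xi)}.\tag{A.5}$$
Write $B(\varepsilon)=\mathrm{Bias}(\psi_{1+\varepsilon})$.

**Lemma 3.** *For every $\lambda>1$, $\psi_\lambda$ is proper and $\mathbb E_{\psi_\lambda}K<\infty$. As $\varepsilon\to0$, we have $N_\varepsilon\to Z$, $\sup_xm^\varepsilon(x)=O(1)$ and $B(\varepsilon)\to0$.*

**Proof.** By Hölder's inequality and the moment condition, $\int p^{1-\eta}(1+|x|)^{2\eta}<\infty$ for some $\eta\in(0,1)$. Let $f=(1-\eta)V-2\eta\log(1+|x|)$. Jensen's inequality gives
$$\int e^{-\mathbb Ef(\mu+\sigma\xi)}d\mu\le\int e^{-f}<\infty.$$
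Also, $|\mu+\sigma\xi|\ge\max_i\sigma_i/2$ with probability at least $1/2$. These facts give the first bound below, and (A.3) gives the second:
$$\int e^{-(1-\eta)V_\sigma}d\mu\le C(1+|\sigma|)^{-\eta},\qquad\sup_\mu e^{-V_\sigma}\le C(1+|\sigma|)^{-\eta}.\tag{A.6}$$
Since $(1+|\sigma|)^{-\eta}\le\prod_i(\sigma_i\vee1)^{-\eta/n}$, for $\varepsilon\le\eta/(2n)$ we have
$$\int_{\sigma\notin(0,1]^n}(1+|\sigma|)^{-\eta}d\nu_\varepsilon\le\Big(1+\frac{\varepsilon}{\eta/n-\varepsilon}\Big)^n-1\le C\varepsilon.\tag{A.7}$$
So $\psi_\lambda$ is proper for $\lambda$ near $1$. The relation $\psi_\lambda\propto e^{-(\lambda-\lambda_0)K}\psi_{\lambda_0}$, with $1<\lambda_0<\lambda$ and $K\ge0$, extends this to all $\lambda>1$. It also shows that $\mathbb E_{\psi_\lambda}K<\infty$.

On the cube, $\sigma\to0$ in $\nu_\varepsilon$-probability, and $|V_\sigma-V|\le nL/2$. Apply dominated convergence there, and (A.6)–(A.7) elsewhere. This yields
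$$N_\varepsilon\to Z,\qquad m^\varepsilon(x)\to p(x),\qquad m^\varepsilon\le C,\qquad\int Vm^\varepsilon=\mathbb E_{\psi_{1+\varepsilon}}V_\sigma(\mu)\to\int Vp<\infty.$$
Fatou's lemma applied to $m^\varepsilon\log(C/m^\varepsilon)\ge0$ gives $\limsup\int m^\varepsilon\log m^\varepsilon\le\int p\log p$. Hence $B(\varepsilon)\to0$. ∎

**Lemma 4.** *Assume (Q). There is a function $\dot m$ such that, for small $\varepsilon>0$,*
$$|\dot m(x)|\le Ce^{-c|x|},\qquad|m^\varepsilon(x)-p(x)-\varepsilon\dot m(x)|\le C\varepsilon^2e^{-c|x|}.$$

**Proof.** We extend (A.5) to complex $\varepsilon$ with $|\varepsilon|<1/(2n)$. Let
$$U=V_\sigma(x+\sigma\xi)=\mathbb E_{\xi'}V(x+\sigma(\xi+\xi')),$$
where $\xi'$ is an independent copy of $\xi$. By (A.1) and Cauchy–Schwarz, $|\partial_{\sigma_i}U|\le\sqrt{2LU(1+\xi_i^2)}$. As $\operatorname{Re}(1+\varepsilon)\ge1/2$, it follows that
$$|G|+|\partial_{\sigma_i}G|\le C\,\mathbb E\big[(1+|\xi|)e^{-U/4}\big].$$
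By (Q), $U\ge a|x+\sigma\xi|^2+a|\sigma|^2-a_0$. Take $c^2=a/8$, and use
$$\tfrac a4|x+\sigma\xi|^2\ge c|x|-c|\sigma||\xi|-C,\qquad c|\sigma||\xi|\le c^2|\sigma|^2+|\xi|^2/4.$$
This gives
$$|G|+|\partial_{\sigma_i}G|\le Ce^{-a|\sigma|^2/8-c|x|}.\tag{A.8}$$

Define commuting operators $Q_iG=\mathbf 1\{\sigma_i\le1\}\,G|_{\sigma_i=0}$. For $I\subseteq\{1,\dots,n\}$, let $G_I$ be $\prod_{i\in I}(1-Q_i)G$, with the coordinates outside $I$ set to zero. Expanding $1=\prod_i(Q_i+(1-Q_i))$ gives, for real $\varepsilon>0$,
$$N_\varepsilon m^\varepsilon(x)=\sum_I\varepsilon^{|I|}\int G_I\prod_{i\in I}\sigma_i^{\varepsilon-1}d\sigma_i.$$
Apply (A.8), using the derivative bound in the smallest coordinate of $I$ when that coordinate is at most $1$. We obtain
$$|G_I|\le Ce^{-c|x|}\prod_{i\in I}(\sigma_i\wedge1)^{1/n}e^{-a\sigma_i^2/8}.$$
The sum over $I$ is therefore holomorphic on $|\varepsilon|<1/(2n)$, and is bounded there by $Ce^{-c|x|}$. Its value at $0$ is $e^{-V(x)}$. Its integral over $x$ extends $N_\varepsilon$ holomorphically, with value $Z$ at $0$. Divide by $N_\varepsilon$ on a smaller disc and apply Cauchy's estimates. ∎

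**Proof of Theorem 1.**

*Upper bound on the bias.* For $y\ge-1$ we have $g(1+y)\le2|y|\log(1+|y|)$. Also $p\ge e^{-C(1+|x|^2)}$. Lemma 4 therefore gives
$$B(\varepsilon)\le C\varepsilon\int e^{-c|x|}\log\big(1+\varepsilon e^{C(1+|x|^2)}\big)dx.$$
Where $C(1+|x|^2)\le\frac12\log(1/\varepsilon)$, the logarithm is at most $\sqrt\varepsilon$. Elsewhere it is $O(1+|x|^2)$, and $|x|\ge c\sqrt{\log(1/\varepsilon)}$. The bound follows for small $\varepsilon$.

*Lower bound on the bias.* For $r\ge1$, consider components with $|\mu|\le1$, $\sigma_1\in[\sqrt r,2\sqrt r]$, and all other $\sigma_i\le1$. These widths have $\nu_\varepsilon$-mass at least $\varepsilon\log2$, and $V_\sigma(\mu)\le Cr$. Each such component gives mass at least $ce^{-r}$ to the set $A=\{|x|\ge r\}$. Thus
$$m^\varepsilon(A)\ge c\varepsilon e^{-Cr},\qquad p(A)\le Ce^{-ar^2/2}.$$
Choose $r^2=(4/a)\log(1/\varepsilon)$, so that $p(A)\le C\varepsilon^2$. Now use $B(\varepsilon)\ge\big(\sqrt{m^\varepsilon(A)}-\sqrt{p(A)}\big)^2$.

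*Lower bound on the variance.* Let $\Gamma$ be a sum of $n$ independent standard exponentials. For $z\ge0$,
$$c(1+z)^{n-1}e^{-z}\le\mathbb P(\Gamma>z)\le(1+z)^{n-1}e^{-z}.\tag{A.9}$$
Write $X=\mu+\sigma\xi$, and restrict to $|\mu|\le1$, $|\xi|\le1$ and $\sigma\in(0,1]^n$. There $\psi_{1+\varepsilon}\ge c\,d\mu\,d\nu_\varepsilon$, and $\rho\ge c/\Pi$ because $m^\varepsilon\le C$. By (3),
$$\mathrm{Var}_T\ge c\,\mathbb E(\Gamma/\varepsilon-\log T-C)^+\ge\frac c\varepsilon\,\mathbb P(\Gamma>\varepsilon\log T+C+1).$$
Apply (A.9).

*Upper bound on the variance.* Keeping only components with $|\mu|\le1$ and all $\sigma_i\in[\sqrt r,2\sqrt r]$, where $r=1+|x|$, gives
$$m^\varepsilon(x)\ge c\,\varepsilon^ne^{-C|x|}.\tag{A.10}$$
Let $\bar\sigma_i=\sigma_i\vee1$. Then $\rho\le e^\Lambda/\Pi$, where
$$\Lambda=n\log(1/\varepsilon)+C(1+|\mu|+|\bar\sigma||\xi|)\ge0.$$
For real $y$ and $\varepsilon\le1/2$,
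$$\mathbb E\log(1+e^{\Gamma/\varepsilon-y})=\int_{\mathbb R}\frac{\mathbb P(\Gamma>\varepsilon(y+t))}{1+e^{-t}}dt\le\frac C\varepsilon(1+\varepsilon y^+)^{n-1}e^{-\varepsilon y}.\tag{A.11}$$
Here we used (A.9) to bound the probability by $(1+\varepsilon y^+)^{n-1}(1+\varepsilon t^+)^{n-1}e^{-\varepsilon(y+t)}$.

By (Q), $\psi_{1+\varepsilon}\le Ce^{-a|\mu|^2-a|\bar\sigma|^2}d\mu\,d\nu_\varepsilon$. In the upper bound of (3), integrate first over those $\sigma_i$ that are at most $1$, holding $\mu,\bar\sigma,\xi$ fixed. Then $\Lambda$ is constant, and $\varepsilon\log(1/\Pi)$ is stochastically dominated by $\Gamma$. Taking $y=\log T-\Lambda$ in (A.11) bounds this inner integral by
$$C\varepsilon^{-1}(1+\varepsilon\log T)^{n-1}T^{-\varepsilon}e^{\varepsilon\Lambda}.$$
The remaining integral of $e^{\varepsilon\Lambda}$ is bounded for small $\varepsilon$, because $\varepsilon^{-n\varepsilon}\le C$ and $C\varepsilon|\bar\sigma||\xi|\le a|\bar\sigma|^2/2+|\xi|^2/4$. ∎

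### A.3 The Best Choice of $\lambda$

**Proof of Theorem 2(a).** Fix $\lambda>1$. By Lemma 3, the mutual information $\mathbb E\log\rho\le\mathbb E_{\psi_\lambda}K$ is finite, so $\log(1+\rho)$ is integrable. Dominated convergence in (3) gives $\mathrm{Var}_T\to0$. Hence $\mathrm{Err}_T(\psi_{1+\varepsilon})\to B(\varepsilon)$. Since $B(\varepsilon)\to0$ as $\varepsilon\to0$, and $K^*>0$, both claims follow. ∎

For part (b), we first exclude values of $\lambda$ away from $1$.

**Lemma 5.** *Assume (Q), and that $p$ is not a mean-field Gaussian. Then $\inf_{\varepsilon\ge\varepsilon_0}B(\varepsilon)>0$ for every $\varepsilon_0>0$.*

**Proof.** Otherwise $m^{\varepsilon_j}\to p$ in total variation along a sequence $\varepsilon_j\to\varepsilon_\infty\in[\varepsilon_0,\infty]$.

If $\varepsilon_\infty<\infty$, continuity of $\lambda\mapsto\psi_\lambda$ in total variation gives $m^{\varepsilon_\infty}=p$. But the argument for (A.10) applies to any fixed $\varepsilon>0$, with constants depending on it. This contradicts (Q).

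If $\varepsilon_\infty=\infty$, the distributions $\psi_{1+\varepsilon_j}$ concentrate on each compact set $\{K\le K^*+\delta\}$, $\delta>0$. A subsequence converges weakly to a distribution $\pi$ on the minimizers of $K$, and $p=\int q_\theta\,\pi(d\theta)$. At a minimizer, stationarity in $\sigma_i$ gives $\mathbb E_{q_\theta}\partial_i^2V=\sigma_i^{-2}$. Integration by parts then gives
$$\mathbb E_{q_\theta}|\nabla\log q_\theta+\nabla V|^2=\sum_i\sigma_i^{-2}+\mathbb E_{q_\theta}\big[|\nabla V|^2-2\Delta V\big]=\mathbb E_{q_\theta}\big[|\nabla V|^2-\Delta V\big].$$
The $\pi$-average of the right side is $\int\Delta p=0$. So $q_\theta=p$ for $\pi$-almost every $\theta$, a contradiction. ∎

**Proof of Theorem 2(b).** Let $\ell=\log\log T$ and $\varepsilon(t)=t\ell/\log T$. For fixed $t>0$, Theorem 1 gives
$$\mathrm{Var}_T(\psi_{1+\varepsilon(t)})=(\log T)^{1-t+o(1)},\qquad B(\varepsilon(t))\le e^{-c\sqrt\ell}/\log T.$$
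Taking $t=3$ proves the upper bound on $E_T^*$. The lower bound follows from three cases.

- If $\varepsilon\le1/\log T$, the variance is at least $c\log T$.
- If $1/\log T\le\varepsilon\le\varepsilon_0$, the bias is at least $\varepsilon e^{-C\sqrt\ell}$.
- If $\varepsilon\ge\varepsilon_0$, the bias is at least a positive constant, by Lemma 5.

The same cases show that a near-optimal $\varepsilon_T=\lambda_T-1$ is at most $(\log T)^{-1+o(1)}$.

We next need approximate convexity of $B$. For $\alpha\in(0,1)$, Lemma 4 gives
$$|m^{\alpha\varepsilon}-(1-\alpha)p-\alpha m^\varepsilon|\le C\varepsilon^2e^{-c|x|}.$$
On a bounded interval, $y\log y$ has modulus of continuity $O(\delta\log(1/\delta))$. Also $|\log p|\le C(1+|x|^2)$. Together with convexity of KL, these facts give
$$B(\alpha\varepsilon)\le\alpha B(\varepsilon)+C\varepsilon^2\log(1/\varepsilon).\tag{A.12}$$

Fix $\eta\in(0,1)$. If $\varepsilon_T\le\varepsilon(2-\eta)$, the variance is at least $(\log T)^{-1+\eta+o(1)}$, which is not near-optimal. If $\varepsilon_T\ge\varepsilon(2+2\eta)$, then (A.12) gives
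$$E_T^*\le\mathrm{Err}_T(\psi_{1+\varepsilon(2+\eta)})\le\frac{2+\eta}{2+2\eta}(1+o(1))E_T^*+(\log T)^{-1-\eta+o(1)}.$$
This is impossible for large $T$, since $E_T^*=(\log T)^{-1+o(1)}$. As $\eta$ was arbitrary, $\varepsilon_T\sim\varepsilon(2)$. ∎

### A.4 VI-Like Behavior of $\psi_\lambda$

**Proof of Theorem 3.** (a) Let $\Phi(\theta_1,\dots,\theta_T)=\mathrm{KL}(m_T\|p)$ and $S=\sum_tK(\theta_t)$. Convexity gives $0\le\Phi\le S/T$, so we may differentiate under the expectation:
$$\lambda^2\frac d{d\lambda}\mathrm{Err}_T=-\operatorname{cov}\big(\lambda(\Phi-K^*),\,\lambda(S-TK^*)\big).\tag{A.13}$$
The function $\Phi$ is $C^2$. Indeed, locally uniformly in the parameters, the derivatives of $m_T$ are bounded by polynomials times $m_T$, and $|\log(m_T/p)|$ is bounded by a polynomial.

At $(\theta^*,\dots,\theta^*)$ we have $\Phi=K^*$ and $\nabla\Phi=0$. As computed by Lange et al., each diagonal block of the Hessian $A$ of $\Phi$ at this point is
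$$\frac{\mathcal F}{T^2}+\frac1T\int\nabla_\theta^2q_\theta\,\log\frac{q_\theta}p=\frac{\mathcal F}{T^2}+\frac{H-\mathcal F}T.$$

Outside a small neighborhood of this point, $S-TK^*$ is bounded below by a positive constant. By the relation $\psi_\lambda\propto e^{-(\lambda-2)K}\psi_2$ and the bound $\Phi\le S/T$, that region contributes exponentially little to (A.13).

Inside the neighborhood, substitute $\theta_t=\theta^*+z_t/\sqrt\lambda$. Both arguments of the covariance are $O(|z|^2)$, and the density of $z$ is $O(e^{-c|z|^2})$. Let $\mathbf H=\operatorname{diag}(H,\dots,H)$ and $z\sim\mathcal N(0,\mathbf H^{-1})$. By dominated convergence, (A.13) tends to
$$-\operatorname{cov}\big(\tfrac12z^\top Az,\tfrac12z^\top\mathbf Hz\big)=-\tfrac12\operatorname{Tr}(A\mathbf H^{-1})=\tfrac12\big[(1-1/T)\tau-2n\big].$$

(b) Because $\theta^*$ is a critical point, $\tau$ is invariant under reparameterization. We compute it in the coordinates $(\mu,\sigma)$. Define $V$ by
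$$V(0)=V'(0)=0,\qquad V''(x)=2^{3/2}x^2e^{-x^2/2}.$$
Then $V$ is even and convex, (A) holds, and $V(x)\sim2\sqrt\pi\,|x|$. In particular, the ratio of $p$ to any Gaussian density tends to infinity in both tails.

Gaussian integration gives $\mathbb EV''(\xi)=1$ and $\mathbb E\,\xi^2V''(\xi)=3/2$. The function $K=\mathbb EV(\mu+\sigma\xi)-\log\sigma+\text{const}$ is strictly convex. At $(0,1)$ its gradient is $(0,\mathbb EV''(\xi)-1)=0$, so this is its unique minimizer. There,
$$H=\operatorname{diag}(1,5/2),\qquad\mathcal F=\operatorname{diag}(1,2),\qquad\tau=9/5.$$
The limit in (a) equals $-\frac1{10}-\frac9{10T}$.

(c) In the same coordinates, $\mathcal F$ is diagonal, with entries $\sigma_i^{-2}$ for $\mu_i$ and $2\sigma_i^{-2}$ for $\sigma_i$. The corresponding diagonal entries of $H$ are $\mathbb E\,\partial_i^2V=\sigma_i^{-2}$ and $\mathbb E\,\xi_i^2\partial_i^2V+\sigma_i^{-2}$. Hence $\operatorname{Tr}(\mathcal F^{-1}H)=2n+\kappa/2$. The arithmetic–harmonic mean inequality gives $\tau\ge4n^2/(2n+\kappa/2)$. Substitute this in (a). ∎

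### A.5 Analysis of $\Psi_h$

**Proof of Lemma 2.** Substitute (6) into the definition of $\varphi$. The recursion cancels the coefficients of $s^0,\dots,s^{k-2}$, leaving
$$\varphi=e^{-V-sW}s^{k-1}\left[kb_k-\frac{s(\mathcal A_1b_{k-1}+\mathcal A_2b_{k-2})+s^2\mathcal A_2b_{k-1}}{2M}\right].\tag{A.14}$$

Consider polynomials in $W$ and the derivatives of $V$ up to order $2k$. Give $W$ weight $1$, first derivatives weight $1/2$, and higher derivatives weight $0$. By (A.1) and (A$_k$), a polynomial of weight at most $j$ is bounded by $CW^j$. Differentiation does not increase weight, so each $\mathcal A_i$ increases it by at most $1$.

By induction, for $j\le k$, the function $b_j$ involves derivatives of order at most $2j$. Moreover, $M(b_j-W^j/j!)$ is a polynomial of weight at most $j$ whose coefficients are bounded uniformly in $M\ge1$. Therefore
$$b_j=W^j\Big(\frac1{j!}+O(1/M)\Big),$$
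and the bracket in (A.14) equals $W^k\big(1/(k-1)!+O(1/M)\big)$. The implied constants depend only on $n,k,L$. This proves (7) for large $M$. For $k=1$, the choice $M_0=\max(4,n)L$ follows directly from (8), (A.1) and $|\Delta V|\le nL$.

The functions $u$, $\partial_su$, $\nabla u$ and $\nabla^2u$ are continuous and bounded. Hence
$$\frac d{ds}\mathbb E\,u\big(x+\sqrt{s/M}\,\xi,s\big)=-\mathbb E\,\varphi\big(x+\sqrt{s/M}\,\xi,s\big).$$
Integrating over $s\in(0,1)$ gives $p(x)=\int\mathcal N(x;\mu,(s/M)I)\,\Psi(d\mu,ds)$. Integrating this over $x$ shows that $\Psi$ has mass $1$. ∎

**Proof of Theorem 4.** We bound the two terms on the right of (4).

*Bias.* Let $r(x)\in[0,p(x)]$ be the contribution to $p(x)$ of the components removed in (9), and let $\delta=\int r$. The new infinite mixture is $m=(p-r)/(1-\delta)$, so
$$\chi^2(m\|p)=\frac{\int r^2/p-\delta^2}{(1-\delta)^2},\qquad\delta^2\le\int r^2/p.\tag{A.15}$$
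Put $s_x=he^{V(x)/(4k)}$. Split $r=r_1+r_2+r_3$ according to whether $s<\min(s_x,1)$, or $s_x\le s<1$, or $s=1$.

For $r_1$, write $\mu=x+\sqrt{s/M}\,\xi$. Since $M\ge4L$, two applications of (A.2) give
$$(1+s)V(\mu)\ge V(x)-|\xi|^2/4,\qquad V(\mu)\le2V(x)+|\xi|^2/4.$$
By (7), $\mathbb E\varphi(\mu,s)\le Cs^{k-1}W(x)^ke^{-V(x)}$. Integrating over $s$ gives
$$r_1(x)\le Ch^kW(x)^ke^{-3V(x)/4}.$$

For $r_2$, substitute $s=he^{v/(4k)}$, where $v\ge V(x)$. A component of this width is removed only if $V(\mu)>v$, and then $\varphi\le Cs^{k-1}(1+v)^ke^{-v}$. The Gaussian kernel integrates to $1$ in $\mu$. Thus
$$r_2(x)\le Ch^k\int_{V(x)}^\infty(1+v)^ke^{-3v/4}dv\le Ch^kW(x)^ke^{-3V(x)/4}.$$

For $r_3$, use $r_3\le p$ to get
$$\int r_3^2/p\le\int r_3\le C\int_{\{e^{-V}<h^{4k}\}}W^ke^{-2V}\le Ch^{4k}.$$
The growth condition makes $W^{2k}e^{-V/2}$ integrable, so $\int r^2/p\le Ch^{2k}$. By (A.15), for small $h$ we have $\delta\le1/2$ and $\chi^2(m\|p)\le Ch^{2k}$.

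*Variance.* By (A.2), for every $x$,
$$\frac{\mathcal N(x;\mu,(s/M)I)}{p(x)}\le Cs^{-n/2}e^{(1+s)V(\mu)}.$$
The exponential cancels the one in (7). Therefore, with $s_\mu=he^{V(\mu)/(4k)}$,
$$\mathbb ER\le C\int_{\{s_\mu\le1\}}W(\mu)^k\left[1+\int_{s_\mu}^1s^{k-1-n/2}ds\right]d\mu.$$

If $n>2k$, the bracket is at most $Cs_\mu^{k-n/2}$. The growth condition gives $\mathbb ER\le Ch^{k-n/2}$, and hence
$$\mathrm{Err}_T\le C\big(h^{2k}+h^{k-n/2}/T\big).$$
Both terms equal $T^{-4k/(n+2k)}$ for the stated $h$.

If $n\le2k$, the bracket is at most $1+\log(1/h)$. On the domain of integration, $W$ and $|\mu|$ are both $O(\log(1/h))$. Thus $\mathbb ER\le C\log^{n+k+1}(1/h)$, while $h^{2k}\le1/T$. ∎

### A.6 Lower Bounds for Every Mixing Distribution

**Proof of Theorem 5.** For $\omega\ge1$, let
$$f(x)=\cos\Big(\omega\sum_ix_i\Big),\qquad\alpha=c_0\omega^{-2k},\qquad p(x)\propto e^{-|x|^2/2}(1+\alpha f(x)).$$
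Derivatives of $\log(1+\alpha f)$ of order $j\le2k$ are $O(\alpha\omega^j)$. So $p\in\mathcal P_k$ for a small constant $c_0(n,k)\le1/2$, and $p\le C$ uniformly in $\omega$. Under the standard Gaussian, $f$ has nonnegative mean and $f^2$ has mean at least $1/2$. Hence $\int fp\ge\alpha/4$.

Fix any $\psi$. If $\int fm\le\alpha/8$, Pinsker's inequality gives
$$\mathrm{Err}_T\ge\mathrm{Bias}\ge\alpha^2/128.\tag{A.16}$$
Otherwise, since $|\int fq_\theta|\le e^{-\omega^2|\sigma|^2/2}$,
$$\mathbb E_\psi\,e^{-\omega^2|\sigma|^2/2}\ge\alpha/8.\tag{A.17}$$
Write $X=\mu+\sigma\xi$. On the event $|\xi|\le1$ we have $R\ge c/\Pi$. The lower bound in (4) therefore gives
$$\mathrm{Err}_T\ge c\,\mathbb E_\psi\min\Big(1,\frac1{T\Pi}\Big)-\frac1{8T}.\tag{A.18}$$

(a) Take $\omega=T^{1/(n+2k)}$. Then (A.16) is of the required order. In the other case, use $e^{-y^2/2}\le\min(1,1/y)$ and $\omega^n\le T$ to obtain
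$$e^{-\omega^2|\sigma|^2/2}\le\min\Big(1,\frac1{\omega^n\Pi}\Big)\le\frac T{\omega^n}\min\Big(1,\frac1{T\Pi}\Big).$$
Combining this with (A.17) and (A.18) gives
$$\mathrm{Err}_T\ge\frac{c\,\alpha\,\omega^n}T-\frac1{8T}=c\,c_0\,T^{-4k/(n+2k)}-\frac1{8T}.$$
For $n>2k$, the first term dominates. The upper bound is Theorem 4.

(b) Now let $p$ be any fixed target outside the family, and let hats denote characteristic functions. For each frequency $t$, Pinsker's inequality and independence give
$$2\,\mathrm{Err}_T\ge\mathbb E|\hat m_T(t)-\hat p(t)|^2\ge\frac1T\,\mathbb E_\psi|\hat q_\theta(t)-\hat p(t)|^2.$$
Average over $t\sim\mathcal N(0,I)$. It remains to show that $\inf_\theta\mathbb E_t|\hat q_\theta(t)-\hat p(t)|^2>0$. If not, some sequence $\hat q_{\theta_j}$ converges to $\hat p$ almost everywhere, and so $q_{\theta_j}\to p$ weakly. But a weak limit of mean-field Gaussians that has a density is a mean-field Gaussian.

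(c) Return to the oscillating target, with $\omega=T^{1/(n+4k)}$. Then (A.16) is of order $T^{-4k/(n+4k)}$. In the other case, $\sigma$ is deterministic, so (A.17) forces $|\sigma|\le C\sqrt{\log T}/\omega$. Substituting $\Pi\le|\sigma|^n$ in (A.18) gives
$$\mathrm{Err}_T\ge c\,T^{-4k/(n+4k)}(\log T)^{-n/2}-\frac1{8T},$$
and the first term dominates for large $T$. ∎
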